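\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A sharp unfeasibility threshold for\\ neural network learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an architecture with $n$ inputs and one hidden layer of $m$ logistic, tanh or sin neurons has no continuous perfect learning algorithm for data sets of length $p>\max\{m+1,\,3m-2n+3\}$. For logistic and tanh networks with linear output and $n\geq m$ we find the exact threshold: there is an explicit real analytic perfect algorithm if $p\leq m+1$, and no continuous one if $p\geq m+2$. For $n>m$ the obstruction holds at every depth, and it extends to approximate algorithms with few branches.

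\medskip
\noindent\textbf{\textit{MSC Subject classification:}} 68T07, 68Q32, 55M20
\end{abstract}

\section{Introduction}

How many training examples can a neural network learn optimally, if its parameters have to depend continuously on the examples? Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{H} call a learning algorithm \emph{perfect} if it returns a global minimizer of the quadratic error whenever there is one. They consider $n$ inputs, one hidden layer of $m$ neurons and the activation functions logistic, tanh and sin. They prove that no perfect algorithm is differentiable once the length $p$ of the data exceeds the number $m(n+2)+1$ of parameters.

Our purpose is to show that the true threshold is governed by the number of hidden neurons and not by the number of parameters. Continuous perfect algorithms already fail to exist for $p>\max\{m+1,3m-2n+3\}$. For logistic and tanh networks with linear output and $n\geq m$, they exist if and only if $p\leq m+1$. With $784$ inputs and $100$ hidden neurons, for instance, the bound $78601$ of \cite{H} is replaced by the exact value $101$. If $n>m$, further layers do not raise the threshold, however large they are. Moreover, on some long data sets which can be fitted almost exactly, a continuous algorithm does hardly better than a constant.

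\bigskip

Discontinuity in neural network approximation has been studied for a long time. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} showed that best approximation by networks with one hidden layer cannot be carried out continuously in the usual function spaces. Petersen, Raslan and Voigtlaender \cite{PRV} proved that sets of networks of fixed size are in general neither convex nor closed, and Lim, Micha{\l}ek and Qi \cite{LMQ} showed that minimizers may fail to exist on finite data.

Apart from \cite{H}, the results closest to ours are those of Christof \cite[Theorem 15, Corollary 43]{C} and of Christof and Kowalczyk \cite[Corollary 5.2]{CK}. They fix the input points and show that best approximation is ill--posed as soon as some label vector cannot be approximated arbitrarily well. The reach of such arguments is set by the interpolation capacity of the network. Sontag \cite{So} showed that $m$ logistic neurons interpolate any $2m-1$ examples, while a dimension count on collinear points gives an upper bound of about $3m$. For logistic and tanh networks with linear output, unfeasibility for $p>3m+1$ is therefore essentially implicit in \cite{So,C}. No argument resting on unrealizable labels can apply for $p\leq 2m-1$.

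Our obstruction comes from moving the input points, and it applies even when every data set can be fitted exactly. We construct a family of data sets, parametrized by a real projective space, in which almost all input points lie on the line that serves as parameter. By the Borsuk--Ulam theorem, a continuous algorithm must return, for some member of the family, neurons that are constant along this line. Antipodal arguments against continuous parameter selection are classical in approximation theory \cite{DHM}, where they are applied to the target function. Topological obstructions are also known for continuous canonicalization of point clouds \cite{DLS}, and for the expressive power of narrow networks \cite{RL,CW}. We know of no earlier result that gives the threshold $m+1$ or the bounds of Section 3.

For background on density and interpolation by neural networks the reader may consult \cite{P}.

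\section{A sharp unfeasibility result}

We consider fully connected architectures with $n$ inputs, $L\geq1$ hidden layers and one output neuron with activation function $f$. The first hidden layer has $m$ neurons, with activation functions $g_1,\dots,g_m$ and weight vectors $w_1,\dots,w_m\in\R^n$. All weights and thresholds together form a parameter vector $\alpha\in\R^N$, and $o_\alpha:\R^n\to\R$ is the corresponding network. The case treated in \cite{H} is $L=1$, where $N=m(n+2)+1$ and
\[
o_\alpha(x)=f\Big(s+\sum_{1\leq k\leq m}v_k\,g_k(t_k+w_k\cdot x)\Big),\qquad \alpha=(v,s,w,t).
\]

Fix a nonempty open interval $J\subseteq\R$ of labels. Let $\mathcal C_p$ be the set of $p$--tuples $\gamma=(\gamma_1,\dots,\gamma_p)$ of distinct points of $\R^n$. The training data of length $p$ are the elements $(\gamma,\zeta)$ of $\mathcal U_p:=\mathcal C_p\times J^p$. With $|\cdot|$ denoting the Euclidean norm, put
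\[
\theta_\gamma(\alpha):=(o_\alpha(\gamma_1),\dots,o_\alpha(\gamma_p)),\qquad
E_{\gamma,\zeta}(\alpha):=|\zeta-\theta_\gamma(\alpha)|^2 .
\]
We identify a learning algorithm with its specification, which is a map $\Pi:\mathcal U_p\to\R^N$. It is \emph{perfect} if $\Pi(\gamma,\zeta)$ is a global minimizer of $E_{\gamma,\zeta}$ whenever one exists; nothing is required for other data. It is \emph{exact} if its error is always zero. Exact algorithms are perfect. The definition in \cite{H} has $J=\R$. By restriction, nonexistence for some $J$ implies nonexistence for $J=\R$.

We call the architecture \emph{usual} if each hidden activation function is the logistic function $\sigma(y)=e^y/(1+e^y)$, tanh or sin, if $f$ is one of these or the identity, and if $J\subseteq f(\R)$. Then $f$ has a real analytic right inverse on $J$, which we denote by $f^{-1}$. A usual architecture without sin in its hidden layers is called \emph{sigmoidal}.

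The negative results need less. We call the architecture \emph{admissible} if all its activation functions are locally Lipschitz and its networks include all functions
\begin{equation}\label{ridge}
x\mapsto h\big(\lambda\, g_1(t+w\cdot x)\big),\qquad \lambda,t\in\R,\ w\in\R^n,
\end{equation}
where $g_1$ is not a polynomial and $h$ is a fixed function, differentiable at $0$, with $h'(0)\neq0$ and $c:=h(0)\in J$. We write $z_0:=(c,\dots,c)\in J^p$.

Usual architectures are admissible. Indeed, take any $c\in J$ and use only the first neuron of each layer. This realizes \eqref{ridge} with $h(y)=f(f^{-1}(c)+\chi(y))$, where $\chi$ is a composition of $L-1$ functions $y\mapsto g(y)-g(0)$ with $g\in\{\sigma,\tanh,\sin\}$. All three have $g'(0)\neq0$.

\bigskip

We first show that a continuous perfect algorithm must interpolate all nearly constant labels. The fixed point argument is classical in the theory of Chebyshev sets (see \cite{V}), and the use of density to exclude normal vectors follows \cite{CK}. We need a version that is local in the labels and uniform in the input points.

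\begin{lemma}\label{fit}
Let the architecture be admissible, let $\Pi$ be a continuous perfect algorithm and let $K\subset\mathcal C_p$ be compact. Then there is $\eta>0$ such that $\theta_\gamma(\Pi(\gamma,\zeta))=\zeta$ whenever $\gamma\in K$ and $|\zeta-z_0|<\eta$.
\end{lemma}

\begin{proof}
Choose $R>0$ such that the closed ball $B$ of radius $4R$ about $z_0$ lies in $J^p$. For $\gamma\in\mathcal C_p$ put $S_\gamma:=\theta_\gamma(\R^N)$ and $F_\gamma(z):=\theta_\gamma(\Pi(\gamma,z))$. Since $\Pi$ is perfect, a point $z\in J^p$ belongs to $S_\gamma$ if and only if $F_\gamma(z)=z$. Hence $S_\gamma\cap B$ is compact, and it contains $z_0$ by \eqref{ridge} with $\lambda=0$. If $|z-z_0|\leq2R$, every point outside $B$ is farther from $z$ than $z_0$ is. So $z$ has a nearest point in $S_\gamma$, and therefore $F_\gamma(z)$ is such a nearest point.

Suppose that the lemma fails. Then there are $\gamma^j\in K$ and $y_j\notin S_{\gamma^j}$ with $|y_j-z_0|\leq R$ and $y_j\to z_0$. The map
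\[
z\mapsto y_j+R\,\frac{y_j-F_{\gamma^j}(z)}{|y_j-F_{\gamma^j}(z)|}
\]
sends the closed ball of radius $R$ about $y_j$ continuously into itself. By Brouwer's theorem it has a fixed point $z_j=y_j+R\nu_j$, where $|\nu_j|=1$ and
\[
z_j-F_{\gamma^j}(z_j)=\big(R+|y_j-F_{\gamma^j}(z_j)|\big)\,\nu_j .
\]
As $|z_j-z_0|\leq 2R$, the point $F_{\gamma^j}(z_j)$ is nearest to $z_j$ in $S_{\gamma^j}$. Thus $|z_j-\theta_{\gamma^j}(\alpha)|\geq R$ for all $\alpha$. Passing to a subsequence with $\gamma^j\to\gamma\in K$ and $\nu_j\to\nu$, we obtain $|\nu|=1$ and
\[
|z_0+R\nu-\theta_\gamma(\alpha)|^2\geq R^2\qquad\text{for all }\alpha\in\R^N .
\]
Insert the networks \eqref{ridge}. Equality holds at $\lambda=0$, so the derivative with respect to $\lambda$ vanishes there. Since $h'(0)\neq0$, this gives
\[
\sum_{1\leq i\leq p}\nu^{(i)}g_1(t+w\cdot\gamma_i)=0\qquad\text{for all }t\in\R,\ w\in\R^n,
\]
where the $\nu^{(i)}$ are the coordinates of $\nu$. For a continuous function $g_1$ that is not a polynomial, the functions $g_1(t+w\cdot x)$ span a dense subspace of $C(\R^n)$ for uniform convergence on compact sets \cite[Theorem 3.1]{P}. The $\gamma_i$ being distinct, it follows that $\nu=0$, a contradiction.
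\end{proof}

The next lemma provides our family of data sets. For $0\leq r<n$ let $\Sph^r$ be the unit sphere of $\R^{r+1}\subseteq\R^n$.

\begin{lemma}\label{family}
Let $p>r\geq0$. There are continuous maps $\varphi_1,\dots,\varphi_p:\Sph^r\to\Sph^r$ such that, for every $u\in\Sph^r$, we have $\varphi_i(-u)=\varphi_i(u)$ for all $i$, and $\varphi_i(u)\in\{u,-u\}$ for all but at most $r$ indices $i$.
\end{lemma}

\begin{proof}
Choose $a_1,\dots,a_p\in\Sph^r$ such that any $r+1$ of them are linearly independent. For each set $I$ of $r+1$ indices, the function $\max_{i\in I}|a_i\cdot u|$ is continuous and positive on $\Sph^r$. Let $\delta>0$ be a common lower bound for these finitely many functions. Then, for each $u$, at most $r$ indices satisfy $|a_i\cdot u|<\delta$. Put
\[
y_i(u):=(a_i\cdot u)\,u+\max\{0,\ \delta^2-(a_i\cdot u)^2\}\,a_i .
\]
This map is continuous and even. It has no zero, because $a_i\cdot y_i(u)=\max\{(a_i\cdot u)^2,\delta^2\}>0$. If $|a_i\cdot u|\geq\delta$, then $y_i(u)$ is a multiple of $u$. Thus $\varphi_i:=y_i/|y_i|$ has the required properties.
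\end{proof}

\begin{lemma}\label{bounds}
Suppose that an admissible architecture has a continuous perfect algorithm for data of length $p$.
\begin{enumerate}
\item[(a)] If $n>m$, then $p\leq m+1$.
\item[(b)] If $n\leq m$, then $p\leq n-1+N'$. Here $N'$ is the number of parameters of the reduced architecture, which has a single input and lacks the first $n-1$ neurons of the first hidden layer.
\item[(c)] If $L=1$, $n=m$, and $f$ and $g_m$ are monotone, then $p\leq m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the algorithm and $r:=\min\{m,n-1\}$. We may assume $p>r$. With the maps of Lemma \ref{family} define
\[
\Gamma(u):=\big((i-1)\varphi_i(u)\big)_{1\leq i\leq p},\qquad u\in\Sph^r .
\]
These $p$ points have distinct norms, so $\Gamma$ is a continuous even map into $\mathcal C_p$. Let $\eta$ be given by Lemma \ref{fit} for $K=\Gamma(\Sph^r)$, and consider any $\zeta$ with $|\zeta-z_0|<\eta$.

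The weight vectors $w_k(u)$ of $\Pi(\Gamma(u),\zeta)$ are continuous even functions of $u$. Therefore
\[
\Sph^r\to\R^r,\qquad u\mapsto\big(w_1(u)\cdot u,\dots,w_r(u)\cdot u\big)
\]
is continuous and odd. By the Borsuk--Ulam theorem it has a zero $u$ (for $r=0$ take any $u$). Let $\alpha:=\Pi(\Gamma(u),\zeta)$ and $\psi(x):=o_\alpha(xu)$ for $x\in\R$. The first $r$ neurons are constant on the line $\R u$. By Lemmas \ref{fit} and \ref{family} there are a set $I$ of at least $p-r$ indices and signs $e_i=\pm1$ such that
\begin{equation}\label{line}
\psi\big(e_i(i-1)\big)=\zeta_i\qquad\text{for }i\in I .
\end{equation}
We may assume $1\in I$, because the first input point is the origin. In each case we now suppose that the asserted bound fails, and choose $\zeta$ so that \eqref{line} is impossible for all $I$ and all signs.

(a) Here $r=m$, so $\psi$ is constant, and $\#I\geq2$. It suffices to take $\zeta$ with pairwise distinct coordinates.

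(b) Here $r=n-1$ and $\#I>N'$. The constant neurons can be absorbed into the thresholds of the next layer, so $\psi$ is a network of the reduced architecture. For fixed $I$ and fixed signs, the vectors $(\psi(e_i(i-1)))_{i\in I}$ produced by all such networks form the image of a locally Lipschitz map $\R^{N'}\to\R^I$. This image has measure zero. There are finitely many choices of $I$ and of the signs, so almost every $\zeta$ violates \eqref{line} for all of them.

(c) Here $r=m-1$ and $\#I\geq3$. The function $\psi$ has the form $f(s'+v_mg_m(t_m+bx))$ and is therefore monotone. Choose $\zeta$ with
\[
\zeta_1<\zeta_p<\zeta_{p-1}<\dots<\zeta_2,
\]
and let $1<i<j$ belong to $I$. If $e_i=e_j$, the corresponding points occur on the line in the order $1,i,j$, and $\zeta_1<\zeta_i>\zeta_j$. If $e_i\neq e_j$, they occur in the order $i,1,j$, and $\zeta_i>\zeta_1<\zeta_j$. Both cases contradict monotonicity.
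\end{proof}

We turn to existence. It is well known that about $p$ neurons interpolate any single data set of length $p$ (see \cite[Section 5]{P}). The standard proof chooses a direction that separates the input points, and the argument above shows that for $n\geq2$ and $p\geq3$ this choice cannot be made continuously. We use the input points themselves as weight vectors. We then combine the classical positivity of the exponential kernel, which also underlies Gaussian interpolation, with the exponential tail of $\sigma$.

\begin{lemma}\label{kernel}
A sigmoidal architecture with $L=1$ has a real analytic exact algorithm for every $n$ and every $p\leq m+1$.
\end{lemma}

\begin{proof}
Replacing $\zeta_i$ by $f^{-1}(\zeta_i)$, we may assume that $f$ is the identity. In view of $\tanh y=2\sigma(2y)-1$, a linear change of parameters allows us to assume that all $g_k$ equal $\sigma$.

Put $x_i:=\gamma_i-\gamma_p$ and $M:=(e^{x_i\cdot x_k})_{1\leq i,k\leq p}$. For $\xi\in\R^p$ we have
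\[
\xi^{T}M\xi=\sum_{j\geq0}\frac1{j!}\Big|\sum_{1\leq i\leq p}\xi_i\,x_i^{\otimes j}\Big|^2 .
\]
If this vanishes, then $\sum_i\xi_iP(x_i)=0$ for every polynomial $P$, whence $\xi=0$. So $M$ is positive definite. Define
\[
\tau:=\frac{1}{2\tr(M^{-1})\tr(M^2)},\qquad
A:=\Big(\frac{M_{ik}}{1+\tau M_{ik}}\Big)_{1\leq i,k\leq p}.
\]
Since $|A_{ik}-M_{ik}|\leq\tau M_{ik}^2$, the operator norm of $A-M$ is at most $\tau\tr(M^2)=1/(2\tr(M^{-1}))$. This is at most half the least eigenvalue of $M$. Hence $A$ is invertible. Let $\xi:=A^{-1}\zeta$ and set
\[
s:=\frac{\xi_p}{1+\tau},\qquad v_k:=\frac{\xi_k}{\tau},\quad w_k:=x_k,\quad t_k:=\log\tau-x_k\cdot\gamma_p\qquad(1\leq k<p).
\]
The remaining parameters are set to zero. We have $\sigma(t_k+w_k\cdot\gamma_i)=\tau A_{ik}$ for $k<p$, and $A_{ip}=1/(1+\tau)$ because $x_p=0$. Thus the network takes the value $(A\xi)_i=\zeta_i$ at $\gamma_i$. All these expressions are real analytic on $\mathcal U_p$.
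\end{proof}

For a single input one can go further. The following lemma is an analytic version of Sontag's interpolation result \cite{So}.

\begin{lemma}\label{oneinput}
A sigmoidal architecture with $L=1$ and $n=1$ has a real analytic exact algorithm for every $p\leq2m-1$.
\end{lemma}

\begin{proof}
As before, we may assume that $f$ is the identity and that all $g_k$ equal tanh. Recall that $\tanh x=\sum_{j\geq0}c_jx^{2j+1}$ near $0$, with all $c_j\neq0$. Put
\[
T_{v,t}(x):=\sum_{1\leq k\leq m}v_k\tanh(t_k+kx).
\]
Let $v^0\neq0$ solve $\sum_kv^0_kk^{2j+1}=0$ for $0\leq j\leq m-2$. By Vandermonde's determinant, no $v_k^0$ is zero. Moreover $T_{v^0,0}$ vanishes at $0$ to order at least $2m-1$. The partial derivatives of $T_{v,t}$ with respect to $v_k$ and $t_k$ at $(v^0,0)$ are the odd functions $\tanh(kx)$ and the even functions $v_k^0\tanh'(kx)$. The matrices $(c_jk^{2j+1})$ and $((2j+1)c_jk^{2j})$, with $0\leq j<m$ and $1\leq k\leq m$, are invertible. Hence the Taylor polynomials of these $2m$ functions span all polynomials of degree less than $2m$.

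For nodes $x=(x_1,\dots,x_p)\in\R^p$ consider the divided differences
\[
D(x,v,t):=\big(T_{v,t}[x_1],\ T_{v,t}[x_1,x_2],\ \dots,\ T_{v,t}[x_1,\dots,x_p]\big).
\]
By the Hermite--Genocchi formula $D$ is real analytic, also at coinciding nodes, and $D(0,v,t)$ lists the first $p$ Taylor coefficients of $T_{v,t}$. So $D(0,v^0,0)=0$, and the differential of $D$ with respect to $(v,t)$ is surjective there. The implicit function theorem yields $\eta>0$ and a real analytic map $\Phi$ with $D(x,\Phi(x,z))=z$ for $|x|,|z|<\eta$.

Given $(\gamma,\zeta)$, let $a:=\eta/(1+|\gamma|^2)$. Let $z$ be the vector of divided differences of the values $\zeta_i$ at the distinct nodes $a\gamma_i$, and let $b:=\eta/(1+|z|^2)$. For $(v,t):=\Phi(a\gamma,bz)$, Newton's interpolation formula gives $T_{v,t}(a\gamma_i)=b\zeta_i$. The network $x\mapsto b^{-1}T_{v,t}(ax)$ fits the data, and its parameters are real analytic in $(\gamma,\zeta)$.
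\end{proof}

For $L=1$ and $n\leq m$ the reduced architecture has $N'=3(m-n+1)+1$ parameters, so that $n-1+N'=3m-2n+3$. Lemmas \ref{bounds}, \ref{kernel} and \ref{oneinput} therefore combine into our main result.

\begin{theorem}\label{main}
Consider a usual architecture with $n$ inputs and one hidden layer of $m$ neurons.
\begin{enumerate}
\item[(i)] There is no continuous perfect learning algorithm for data of length
\[
p>\max\{m+1,\ 3m-2n+3\}.
\]
\item[(ii)] If the architecture is sigmoidal, there is a real analytic exact learning algorithm for $p\leq m+1$ and, when $n=1$, also for $p\leq 2m-1$.
\item[(iii)] Let the architecture be sigmoidal, and suppose that $n>m$, or that $n=m$ and $f\neq\sin$. Then a continuous perfect learning algorithm exists if and only if $p\leq m+1$. The same holds with ``differentiable'' or ``real analytic'' in place of ``continuous''.
\end{enumerate}
\end{theorem}

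In the situation of (iii), and for $m+2\leq p\leq2m-1$, the obstruction is purely global. Any given input points are separated by some linear form, and so are all nearby ones. By Lemma \ref{oneinput}, every data set then has a neighbourhood on which a real analytic exact algorithm exists.

The bound in (i) is smaller than the number of parameters whenever $n\geq2$. If $f$ is injective, Lemma \ref{fit} gives two refinements. Write $s_0:=f^{-1}(c)$.

First, for $n=1$ the length $p=3m+1=N$ is impossible too. Otherwise, for fixed $\gamma$, the map $\Pi(\gamma,\cdot)$ would be a continuous right inverse of $\theta_\gamma$ near $z_0$. By invariance of domain, $\theta_\gamma$ would be injective near $\Pi(\gamma,z_0)$. But $\theta_\gamma^{-1}(z_0)$ has no isolated point: we may rescale $(v,s-s_0)$ if this vector is nonzero, and vary $(w,t)$ if it is zero.

Second, if all $g_k$ equal sin, then $p\geq 2m+2$ is impossible for every $n$. Take $\gamma_i=iu$ with $u\neq0$. The numbers $s-s_0+\sum_kv_k\sin(t_k+i\,w_k\cdot u)$ satisfy, as a sequence in $i$, the linear recurrence with characteristic polynomial $(Z-1)\prod_k(Z^2-2\cos(w_k\cdot u)Z+1)$. If the first $2m+1$ of them vanish, all do. So the labels $(c,\dots,c,c+\eta/2)$ cannot be fitted.

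\bigskip

The same lemmas apply to deeper networks.

\begin{theorem}\label{deep}
Consider an architecture with $n$ inputs and $m$ neurons in its first hidden layer.
\begin{enumerate}
\item[(i)] If it is admissible and $n>m$, there is no continuous perfect learning algorithm for $p\geq m+2$, whatever the number and the size of the other layers.
\item[(ii)] Suppose that it is sigmoidal, with $L\geq 2$ and at least $p-1$ neurons in its second hidden layer. Then every data set of length $p$ can be fitted exactly. A continuous perfect learning algorithm exists if and only if $m\geq\min\{n,p-1\}$, and it can then be chosen real analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) and the necessity in (ii) are Lemma \ref{bounds}(a).

Suppose that the first layer has been chosen so that it maps $\gamma_1,\dots,\gamma_p$ to distinct points of $\R^m$. The first neurons of the layers $3,\dots,L$ realize a composition $\chi$ of $L-2$ functions $y\mapsto g(y)-g(0)$. This is an analytic diffeomorphism of $\R$ onto an interval containing some $(-a,a)$ with $a>0$. Put $z_i:=f^{-1}(\zeta_i)$ and $b:=a/(1+|z|^2)$. Lemma \ref{kernel}, applied to the image points, provides a second layer and an affine combination of its outputs that takes the values $\chi^{-1}(bz_i)$. We feed this combination into $\chi$, divide by $b$ and apply $f$. The resulting network fits the data, and its parameters depend analytically on the labels and on the image points.

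For a single data set, one neuron with a generic weight vector separates the input points. This proves the first claim of (ii). For the sufficiency we choose the first layer analytically, with all thresholds and all unused weights zero. If $m\geq n$, let $w_1,\dots,w_n$ be the standard basis. If $m\geq p-1$, let $w_k:=\gamma_k-\gamma_p$ for $k<p$. In both cases every $\gamma_i-\gamma_j$ with $i\neq j$ is a nonzero vector in the span of the $w_k$, so some $w_k\cdot(\gamma_i-\gamma_j)$ is nonzero. Since the $g_k$ are injective, the image points are distinct.
\end{proof}

\section{An inapproximability result}

One might hope to escape these results by asking only for a small error, or by allowing the algorithm to branch. In the spirit of Smale's topological complexity \cite{Sm}, we say that a map \emph{has $\ell$ continuous branches} if its domain is a union of $\ell$ subsets such that its restriction to each of them is continuous. The subsets may be arbitrary.

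Let $X:=(\Sph^m)^\ell$, and let $G:=\{\pm1\}^\ell$ act on $X$ by $eu:=(e_1u_1,\dots,e_\ell u_\ell)$. We use the Borsuk--Ulam theorem for products of spheres (see \cite{FH}): continuous maps $H_1,\dots,H_\ell:X\to\R^m$ with $H_j(eu)=e_jH_j(u)$ have a common zero. Indeed, they form a section of the sum of $m$ copies of each of the $\ell$ tautological line bundles over $(\R P^m)^\ell$, and the top Stiefel--Whitney class $x_1^m\cdots x_\ell^m$ of this sum is nonzero. The next lemma adapts this theorem to coverings by a standard partition of unity argument.

\begin{lemma}\label{cover}
Let $X=A_1\cup\dots\cup A_\ell$ with $G$--invariant sets $A_j$. Let $h_j:A_j\to\R^m$ be continuous with $h_j(eu)=e_jh_j(u)$. Then some $h_j$ has a zero.
\end{lemma}

\begin{proof}
Suppose not, and fix $j$. For $a\in A_j$ choose $\varepsilon_a>0$, constant on $G$--orbits, such that $h_j(a)\cdot h_j(b)>0$ for all $b\in A_j$ with $|a-b|<2\varepsilon_a$. Let $B_a$ be the open ball in $X$ of radius $\varepsilon_a$ about $a$. The union $U_j$ of these balls is open and $G$--invariant. With a locally finite partition of unity $(\lambda_a)$ on $U_j$ subordinate to $(B_a)$, define
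\[
H_j(u):=\sum_{e\in G}\ \sum_{a\in A_j}\lambda_a(eu)\,h_j(ea),\qquad u\in U_j .
\]
This map is continuous and satisfies $H_j(eu)=e_jH_j(u)$. Since $\lambda_a(eu)>0$ implies $u\in B_{ea}$, the vector $H_j(u)$ is a positive combination of finitely many vectors $h_j(b)$ with $u\in B_b$. Among these points $b$ let $b_0$ have the largest radius. Then $|b-b_0|<2\varepsilon_{b_0}$ for all of them, so $h_j(b_0)\cdot H_j(u)>0$. Thus $H_j$ has no zero.

Let $(\mu_j)$ be a partition of unity on $X$ subordinate to $(U_j)$, made $G$--invariant by averaging. The maps $\mu_jH_j$, extended by zero, have no common zero. This contradicts the theorem quoted above.
\end{proof}

\begin{theorem}\label{approx}
Consider a usual architecture with one hidden layer, $n>m\geq2$, $f$ the identity and $J=\R$. Let $\ell\geq1$, let $q:=\lfloor p/(2\ell)\rfloor>m$ and let $\varepsilon>0$. There is a compact set $K\subset\mathcal U_p$ of data with labels in $\{0,1\}$ that has the following properties.
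\begin{enumerate}
\item[(i)] Every data set in $K$ is fitted by some network with error less than $\varepsilon$.
\item[(ii)] Every map $\Pi:K\to\R^N$ with $\ell$ continuous branches has error at least $(q-m)/2$ on some data set in $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\zeta_i:=1$ for $i\leq\ell q$ and $\zeta_i:=0$ otherwise. Let $I_1,\dots,I_\ell$ be the residue classes modulo $\ell$ in $\{1,\dots,p\}$. Each class contains at least $q$ indices of each label. Apply Lemma \ref{family} with $r=m$ to each class separately, obtaining maps $\varphi_i$ for $i\in I_j$. For $u\in X$ and $i\in I_j$ put $\psi_i(u):=\varphi_i(u_j)$. The function
\[
u\mapsto\max_{b\in\Sph^m}\ \min_{1\leq i\leq p}|b\cdot\psi_i(u)|
\]
is continuous and positive on $X$. Let $\kappa\in(0,1]$ be its minimum. Choose $\Lambda>1$ with $p\pi^2/(\Lambda-1)^2<\varepsilon$, and set
\[
\Gamma_i(u):=(\Lambda/\kappa)^i\,\psi_i(u),\qquad \Gamma:=(\Gamma_1,\dots,\Gamma_p),\qquad K:=\Gamma(X)\times\{\zeta\}.
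\]
The map $\Gamma:X\to\mathcal C_p$ is continuous and $G$--invariant.

(i) Given $u$, choose $b$ attaining the maximum above and put $x_i:=b\cdot\Gamma_i(u)$. Then $|x_{i+1}|\geq\Lambda|x_i|>0$. It suffices to fit the labels at the real points $x_i$.

Suppose that the architecture is sigmoidal, and take $a$ with $|x_{\ell q}|<a<|x_{\ell q+1}|$. Two neurons realize $\sigma(\lambda(x+a))-\sigma(\lambda(x-a))$, whose value at $x_i$ tends to $\zeta_i$ as $\lambda\to\infty$.

Otherwise some neuron is a sine. Choose successively $\omega_1,\dots,\omega_p$ with $|\omega_i|\leq\pi/|x_i|$ and $(\omega_1+\dots+\omega_i)x_i\equiv\pi\zeta_i/2$ modulo $2\pi$. We have $|(\omega_{i+1}+\dots+\omega_p)x_i|\leq\pi/(\Lambda-1)$. For $\omega:=\omega_1+\dots+\omega_p$ it follows that $|\sin(\omega x_i)-\zeta_i|\leq\pi/(\Lambda-1)$, so the error is less than $\varepsilon$.

(ii) Let $K=K_1\cup\dots\cup K_\ell$, where the restriction of $\Pi$ to each $K_j$ is continuous. Put $A_j:=\{u\in X:(\Gamma(u),\zeta)\in K_j\}$. Let $w_k(u)$ be the weight vectors of $\Pi(\Gamma(u),\zeta)$, and define
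\[
h_j(u):=\big(w_1(u)\cdot u_j,\dots,w_m(u)\cdot u_j\big),\qquad u\in A_j .
\]
By Lemma \ref{cover} there are $j$ and $u\in A_j$ with $h_j(u)=0$. The network returned for $(\Gamma(u),\zeta)$ then takes a constant value $y$ on the line $\R u_j$. This line contains all but at most $m$ of the points $\Gamma_i(u)$ with $i\in I_j$, hence at least $q-m$ points of each label. The error is therefore at least $(q-m)(y^2+(1-y)^2)\geq(q-m)/2$.
\end{proof}

For a continuous algorithm and even $p$, the bound in (ii) is $p/4-m/2$, while the constant network $1/2$ has error $p/4$. To keep the error below $1/2$ on all data that can be fitted within $\varepsilon$, an algorithm needs more than $p/(2m+2)$ branches. The proof of (ii) uses only the first layer, so (ii) holds at any depth and for any activation functions.

A fixed number of backpropagation steps is a continuous algorithm, even if the initial parameters and the step sizes are chosen as continuous functions of the data. Returning the best of $\ell$ such runs gives a map with $\ell$ continuous branches. Theorem \ref{approx} applies to all these procedures. It is a worst case statement and says nothing about typical data.

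\section{Outlook}

Two cases of the threshold problem remain open. The first concerns sigmoidal networks with one hidden layer and $n<m$. Theorem \ref{main} places the largest feasible length between $m+1$ and $3m-2n+3$, which determines it only up to a factor of three. Lemma \ref{oneinput} shows that the answer is not always $m+1$.

The second concerns sine networks. For them we have proved unfeasibility, but no matching existence statement. Lemma \ref{kernel} depends on an exponential tail, and we do not know whether the length $m+1$ can be reached with $m$ sine neurons for every $n$.

Finally, Theorem \ref{approx} shows that for $n>m\geq2$ the number of branches of an approximate learning algorithm must grow at least linearly with the length of the data. It would be interesting to determine the true order of growth.

\end{document}
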